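# Minimax Regret of Deep Neural Function Approximation in Reinforcement Learning via Chained Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online reinforcement learning (RL) when Bellman backups lie in a ball of the Besov space $\mathcal B^\alpha_{p,q}([0,1]^d)$, the model of Liu, Viano and Cevher. For finitely many actions and all $\alpha>d/p$, we prove that the minimax regret over $T$ episodes has order exactly $T^{\frac{\alpha+d}{2\alpha+d}}$. The upper bound is polynomial in the horizon and the number of actions, allows adversarial initial states, and needs no independence, density or coverage assumption. It is attained with ReLU networks of depth $O(\log T)$ and width $\widetilde O(T^{\frac d{2\alpha+d}})$. For $\alpha<d/p$, every algorithm has linear regret in the worst case. For Barron spaces the method gives regret $\widetilde O(T^{3/4})$. A second algorithm runs in polynomial time and has the optimal exponent in the Hölder case, with regret independent of the number of actions. The main result rests on two facts: small metric entropy of the backups forces the MDP to be coverable, and chaining reduces the cost of learning the backups of all candidate value functions to that of one regression.

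## 1 Introduction

A basic question about deep RL is how much harder it is than nonparametric regression. Liu, Viano and Cevher [1] study it under the assumption that the Bellman operator maps every bounded function into a Besov ball. For value iteration with deep ReLU networks and $\epsilon$-greedy exploration, their main theorem states the regret bound
$$\widetilde O\Big(T^{\,1-\frac{2\alpha}{(2\alpha+d)(K+2)}}\Big),\tag{1}$$
where $K\in[1,H]$ depends on the MDP and $H$ is the horizon. The exponent exceeds $2/3$ and tends to $1$ as $K$ grows. The analysis also treats replayed transitions as independent.

Later work gives sharper rates for particular Besov spaces. The case $p=q=\infty$ admits the exponent $\frac{\alpha+2d}{2\alpha+2d}$ for Hölder backups [2]. The case $p=q=2$ has been solved under a stronger assumption on transition densities [3].

We obtain the optimal exponent $\frac{\alpha+d}{2\alpha+d}$ for all $p,q$ and $\alpha>d/p$. This is the value that (1) would take at $K=0$. We keep the closure assumption and the network sizes of [1], but change the algorithm, since $\epsilon$-greedy exploration can need exponentially many episodes in $H$ [4].

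### 1.1 Technical challenges and contributions

The first difficulty is exploration. Transitions may be mutually singular, and for $p<\infty$ a Besov ball contains tall narrow spikes, which make pointwise confidence bands too wide. We show that the closure assumption itself implies coverage: from any initial state, all occupancy measures at a given step lie below one measure whose mass does not depend on $H$ or $T$.

The second difficulty is estimation. With adversarial initial states, the temporal difference (TD) error must be controlled online while the regression target changes. If the backups have entropy $\varepsilon^{-\gamma}$, learning one backup per candidate target costs the product $\varepsilon^{-\gamma}\cdot\varepsilon^{-\gamma}$. We split each target into increments of size $2^{-j}$. The increments have entropy $2^{j\gamma}$, and by linearity their backups have entropy $(2^j\varepsilon)^{-\gamma}$. The product is then $\varepsilon^{-\gamma}$ at every scale.

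Our results are (*i*) matching upper and lower bounds in Besov spaces (Theorems 1 and 2); (*ii*) a polynomial-time algorithm whose exponent is optimal when $p=\infty$ or the number of actions is unrestricted (Theorem 3); (*iii*) an improved exponent in Barron spaces (Theorem 4); and (*iv*) a general regret bound in terms of metric entropy (Theorem 5).

### 1.2 Related work

**RL with smooth function approximation:** Discretization gives the exponent $\frac{d+1}{d+2}$ for Lipschitz problems [5]. Maran et al. [2] treat higher Hölder smoothness by local polynomial regression, with a computationally inefficient algorithm. The exponent in our Theorem 3 was stated for Matérn kernels in [6], but that proof has a gap (see [3, Section 2]).

The closest result is due to Hu and Simchi-Levi [3]. They determine the minimax rate up to logarithms, with continuous actions, when every section $x\mapsto \mathbb P_h(s'|x)$ of the transition density lies in a ball of a Sobolev Hilbert space. Setting their action dimension formally to zero gives our exponent. Their proof uses the Hilbert structure and bounded densities, neither of which is available here. We do not recover their rate for continuous actions.

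**RL with general function approximation:** Wang et al. [7] use the same closure assumption together with bounded eluder dimension. For finite action sets, Theorem 5 removes the latter. Xie et al. [8] introduced coverability as an assumption, with a fixed initial distribution.

Algorithm 1 builds on the optimistic posterior of [9], the debiased loss of [10], and the nested exponential weights of [11, 12]. From Liu, Wei and Zimmert [13] it takes the idea of penalizing growth in the running maximum of the posterior and tying the inner learning rate to that maximum. Chaining in online regression appears in [14]. Our additions are the coverage lemma and the chaining of Bellman targets.

Algorithm 2 combines local regression [2] with the $(1+1/H)$ recursion of stagewise Q-learning [15, 16]. Its stages are defined by online $\ell_1$ sensitivities, a tool from streaming algorithms [17].

## 2 Background and preliminaries

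**Notation:** We write $[n]=\{1,\dots,n\}$ and $[g]_a^b$ for $g$ clipped to $[a,b]$. For measures, $|\mu|$ is the total mass and $\le$ is the setwise order. Constants in $\lesssim$ depend on $(\alpha,p,q,d,R)$ in Besov statements, and only on $\gamma$ in Theorem 5 and its proof. The notation $\widetilde O$ also hides logarithms. All functions are Borel.

### 2.1 Episodic Markov decision processes

The state space $\mathcal S$ is standard Borel, and $\mathcal A$ has $A$ elements. The set $\mathcal X=\mathcal S\times\mathcal A$ is identified with a known Borel subset of $[0,1]^d$, and we write $x=(s,a)$. The kernels $\mathbb P_h$ and deterministic rewards $r_h:\mathcal X\to[0,1]$, $h\in[H]$, are unknown. Put $\mathbb T_hV=r_h+\mathbb P_hV$. Then $Q_h^\star=\mathbb T_hV^\star_{h+1}$, $V_h^\star=\max_aQ^\star_h(\cdot,a)$ and $V^\star_{H+1}=0$.

In episode $t$, an adversary who knows the previous episodes chooses $s_1^t$. The learner then chooses a policy $\pi^t$ and observes its trajectory and rewards. We set
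$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V_1^\star-V_1^{\pi^t}\big)(s_1^t).$$

### 2.2 Function spaces

**Besov spaces:** Let $0<p,q\le\infty$ and $k=\lfloor\alpha\rfloor+1$. Let $w_{k,p}(g,t)$ be the $k$-th $L^p$ modulus of smoothness on $[0,1]^d$. The Besov norm is $\|g\|_p+\|t^{-\alpha}w_{k,p}(g,t)\|_{L^q(dt/t)}$. We use three known facts about its unit ball.

- **(F1)** If $r\in\{2,\infty\}$ and $\alpha>d(1/p-1/r)_+$, the ball has $\tau$-nets in $L^r$ of log-cardinality $O(\tau^{-d/\alpha})$ [18, Section 3.3].
- **(F2)** If $\alpha>d/p$, each member is uniformly within $O(N^{-\alpha/d})$ of a ReLU network of depth $O(\log N)$, whose width and number of nonzero weights are $O(N\log N)$ [19, Proposition 1].
- **(F3)** If $\nu:=\alpha-d/p>0$, each member is bounded by $O(1)$. On every subcube of side $1/n$, it is uniformly within $O(n^{-\nu})$ of a polynomial of degree at most $\lfloor\nu\rfloor$. This follows from $\mathcal B^\alpha_{p,q}\hookrightarrow\mathcal B^\nu_{\infty,\infty}$ [18] and Whitney's inequality [20].

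**Barron spaces:** Let $\sigma$ be the ReLU. The Barron norm of $g$ is the infimum of $\mathbb E|b|(\|w\|_1+|c|)$ over representations $g(x)=\mathbb E\,b\,\sigma(w^\top x+c)$ [21].

**General classes:** A class $\mathcal G$ of functions on $\mathcal X$ has *entropy $(E,\gamma)$*, where $E\ge1$ and $\gamma>0$, if for each $\tau\in[\frac1{8AT},1]$ it has a sup-norm $\tau$-net $\mathcal N(\tau)$ with $\log|\mathcal N(\tau)|\le E\tau^{-\gamma}$. Net elements need not belong to $\mathcal G$, and in our applications they are neural networks. We discard any that are not within $\tau$ of a member of $\mathcal G$.

## 3 Algorithms: chained posterior sampling and frozen targets

In this section, Section 6 and Appendices A–D, **rewards are divided by $H$**, so values lie in $[0,1]$. The learner knows a class $\mathcal G$ containing $\mathbb T_hV$ for all $h$ and all $V:\mathcal S\to[0,1]$.

### 3.1 Chained posterior sampling

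Let $\mathcal G$ have entropy $(E,\gamma)$. Assume $T>HE^2$, since otherwise our bound is trivial. Choose the integer $J\ge1$ for which $\varepsilon=2^{-J}$ satisfies $\varepsilon\le(HE^2/T)^{1/(2+\gamma)}<2\varepsilon$. Put
$$C=2E(8A)^{2+\gamma},\quad \lambda=\frac{\varepsilon}{H\sqrt C},\quad\eta=\frac1{144H},\quad b_j=3\cdot2^{-j},\quad\beta_j=j(j+1).$$

**Function class:** Let $\mathcal Q_0=\{0\}$ and $\mathcal Q_j=\{[g]_0^1:g\in\mathcal N(2^{-j})\}$. The candidates are $f=(f_1,\dots,f_H)\in\mathcal F:=\mathcal Q_J^H$. Write $V_h^f=\max_af_h(\cdot,a)$ and $V^f_{H+1}=0$, and let $\pi_f$ be the greedy policy.

**Chaining:** For each $Q\in\mathcal Q_J$, fix $g\in\mathcal G$ and $Q^{(j)}\in\mathcal Q_j$, $0\le j\le J$, such that $Q^{(J)}=Q$ and $\|Q^{(j)}-[g]_0^1\|_\infty\le2^{-j}$. For $j\in[J]$ define
$$u_j(Q)=\max_aQ^{(j)}(\cdot,a)-\max_aQ^{(j-1)}(\cdot,a),\qquad\mathcal U_j=\{u_j(Q):Q\in\mathcal Q_J\}.$$
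Then $\|u_j(Q)\|_\infty\le b_j$ and $\sum_ju_j(Q)=\max_aQ(\cdot,a)$. Backups of increments are predicted from
$$\mathcal D_j=\big\{b_j[g-g']_{-1}^1:\ g,g'\in\mathcal N(2^j\varepsilon/\beta_j)\big\}.$$
All these scales lie in $[2\varepsilon/3,1]\subset[\frac1{8AT},1]$.

**Nodes:** A node is a triple $v=(h,j,u)$ with $h<H$, $j\in[J]$ and $u\in\mathcal U_j$. We identify it with the set $\{f:u_j(f_{h+1})=u\}$. For fixed $(h,j)$, the nodes partition $\mathcal F$. In formulas indexed by $v$, the letters $h,j,u$ denote its components. Put
$$n_j=\lceil\log_2|\mathcal U_j|\rceil,\qquad k_j=1+\lceil\beta_jb_j^2\log|\mathcal D_j|\rceil.$$

**Algorithm 1.** Initialize weights $w(f)=1$, caps $M_v=2^{-n_j}$, and losses $L_v(g)=0$ for $g\in\mathcal D_j$. At all times, let $\rho=w/\sum_fw(f)$. For $t=1,\dots,T$:

1. While some node has $\rho(v)>M_v$, halve $w(f)$ for all $f\in v$ and multiply $M_v$ by $2^{1/k_j}$. Call the results $\rho_t$ and $M_{t,v}$.
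2. Let $\hat g_{t,v}$ be the average of $g\in\mathcal D_j$ with weights proportional to $\exp(-L_v(g)/(8b_j^2M_{t,v}))$. Put $\hat p^f_{t,h}=\big[\sum_j\hat g_{t,(h,j,u_j(f_{h+1}))}\big]_0^1$ for $h<H$, and $\hat p^f_{t,H}=0$.
3. Receive $s_1^t$, draw $f^t\sim\rho_t$, and play $\pi_{f^t}$.
4. Add $\rho_t(v)\big(g(x_h^t)-u(s^t_{h+1})\big)^2$ to each $L_v(g)$. Multiply each $w(f)$ by $e^{z_t(f)}$, where
$$z_t(f)=\lambda V_1^f(s_1^t)-\eta\sum_h\ell^f_{t,h},$$
$$\ell^f_{t,h}=\big(f_h(x_h^t)-r_h(x_h^t)-V^f_{h+1}(s^t_{h+1})\big)^2-\big(\hat p^f_{t,h}(x_h^t)-V^f_{h+1}(s^t_{h+1})\big)^2.$$

A cap is raised only while it is below $1$. Each node is therefore selected at most $k_jn_j$ times in the whole run, and Step 1 terminates.

### 3.2 Value iteration with frozen targets

Let $\mathcal G$ be the Besov ball of radius $R$, with $\nu=\alpha-d/p>0$. Partition $[0,1]^d$ into $n^d$ equal cubes, where $n=\lceil(T/H)^{1/(2\nu+d)}\rceil$. Let $\phi(x)\in[0,1]^D$ list the monomials of degree at most $\lfloor\nu\rfloor$ in the rescaled coordinates of the cube containing $x$.

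By (F3) and equivalence of norms on polynomials, there is a constant $B\ge1$ such that, for each $g\in\mathcal G$ and each cube $I$, some $\theta$ satisfies
$$\|\theta\|_1\le B,\qquad|g-\theta^\top\phi|\le\zeta:=Bn^{-\nu}\ \text{ on }I.\tag2$$

**Blocks:** Episode $t$ *visits* $(h,I)$ if $x_h^t\in I$. For such a visit, put $\phi_t=\phi(x_h^t)$ and
$$\|\theta\|_{(t)}=\|\theta\|_1+\sum_{t'<t\text{ visiting }(h,I)}|\theta^\top\phi_{t'}|,\qquad\omega_t=\max\{\theta^\top\phi_t:\|\theta\|_{(t)}\le1\}\in(0,1].$$
The visits to $(h,I)$ are divided into consecutive blocks. A block ends with the visit at which its sum of $\omega_t$ first exceeds $1/H$.

**Algorithm 2.** Start with $Q_h^1\equiv1$. Write $V_h^t=\max_aQ_h^t(\cdot,a)$ and $V^t_{H+1}=0$. In episode $t$, act greedily for $Q^t$. Afterwards, for each $h$ and the cube $I\ni x_h^t$:

1. If this visit opens a block, store $W=V^t_{h+1}$ as the target of that block.
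2. With sums over the $N$ visits of the current block so far, compute
$$\Sigma=D\cdot\mathrm{Id}+\sum\phi_{t'}\phi_{t'}^\top,\qquad\hat\theta=\Sigma^{-1}\sum\phi_{t'}\big(r_h(x_h^{t'})+W(s^{t'}_{h+1})\big).$$
3. On $I$, set $Q_h^{t+1}=\min\{Q_h^t,[\hat\theta^\top\phi+\mathrm{bon}]_0^1\}$. Elsewhere keep $Q_h^{t+1}=Q_h^t$. Here
$$\mathrm{bon}=(\beta_0+\zeta\sqrt N)\|\phi\|_{\Sigma^{-1}}+\zeta,\qquad\beta_0=B\sqrt D+\sqrt{D\log(1+T)+2\log(2HT/\delta)}.$$

## 4 Main results

In this section, regret is measured in the original units and $\delta\in(0,1)$.

### 4.1 Minimax regret via DNNs in Besov spaces

**Assumption 1.** For a known $R\ge1$, every $h$ and every $V:\mathcal S\to[0,H]$, the function $\mathbb T_hV$ agrees on $\mathcal X$ with a continuous function of $\mathcal B^\alpha_{p,q}$-norm at most $RH$.

This is Assumption 1 of [1] with radius $RH$, read pointwise.

**Theorem 1.** *Let Assumption 1 hold with $\alpha>d/p$. Algorithm 1 can be run with nets of ReLU networks of depth $O(\log T)$ and width $O(T^{\frac d{2\alpha+d}}\log T)$ so that, with probability at least $1-\delta$,*
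$$\mathrm{Regret}(T)\lesssim A^{1+\frac d{2\alpha}}H^2\Big(H^{\frac\alpha{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}}+\sqrt T\log\frac5\delta\Big).$$

**Theorem 2.** *Let $H\ge2$ and $R\ge R_0(\alpha,p,q,d)$. For every $T$, the worst-case expected regret of any algorithm under Assumption 1 is*

- *(a) $\gtrsim HT^{\frac{\alpha+d}{2\alpha+d}}$, already for $A=2$;*
- *(b) $\gtrsim HT$ if $\alpha<d/p$, already for $A=2$;*
- *(c) $\gtrsim HT^{\frac{\nu+d}{2\nu+d}}$ if $\nu=\alpha-d/p>0$ and $A$ may depend on $T$.*

**Remark:** *i*) Algorithm 1 does not use $\delta$, so its tail bound can be integrated. For fixed $H,A\ge2$ and $R\ge R_0$, the minimax expected regret is thus $\Theta(T^{\frac{\alpha+d}{2\alpha+d}})$, with no logarithmic gap.

*ii*) The exponent is strictly smaller than that of (1) for every $K\ge1$. For example, at $\alpha=d$ it is $2/3$. There (1) gives at least $7/9$, and [2] gives $3/4$ for Hölder backups.

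*iii*) The statement in [1] also admits $d(1/p-1/4)_+<\alpha<d/p$. By part (b), any sublinear bound in that range needs a further hypothesis. We return to this in Section 5.

### 4.2 Efficient value iteration in Besov spaces

**Theorem 3.** *Let Assumption 1 hold with $\nu=\alpha-d/p>0$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)=\widetilde O\Big(H^{2+\frac\nu{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\Big),$$
*uniformly in $A$. It uses $\mathrm{poly}(T,H,A)$ arithmetic operations and solves $HT$ linear programs with $O(T)$ variables and constraints.*

**Remark:** *i*) By Theorem 2, this exponent is optimal among bounds that are uniform in $A$. For $p=\infty$ it is optimal even with two actions.

*ii*) The regret proof also applies when $\mathcal S\times\mathcal A$ is the whole cube. Take suprema over rational actions and act $1/T$-greedily, which adds $1$ to the right side of (14). Sub-Gaussian reward noise only changes $\beta_0$ by a constant factor. In the Hölder model of [2], the exponent therefore drops from $\frac{\nu+2d}{2\nu+2d}$ to $\frac{\nu+d}{2\nu+d}$.

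### 4.3 Two-layer neural networks in Barron spaces, and general classes

**Assumption 2.** Assumption 1 holds with the Barron norm in place of the Besov norm.

**Theorem 4.** *Under Assumption 2, Algorithm 1 with nets of two-layer ReLU networks of width $O(\sqrt T)$ has regret $\widetilde O(d^2R^2A^2H^{9/4}T^{3/4})$ with probability at least $1-\delta$.*

**Remark:** The exponent in [1, Theorem 2] is $\frac{2K+3}{2K+4}\ge\frac56$. Our prefactor is polynomial in $d$, whereas theirs is logarithmic.

Theorems 1 and 4 are instances of the following result.

**Theorem 5.** *Suppose that a known class of entropy $(E,\gamma)$ contains $H^{-1}\mathbb T_hV$ for all $h$ and all $V:\mathcal S\to[0,H]$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim H^2\sqrt{EA^{2+\gamma}}\Big((HE^2)^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}+\sqrt T\log\frac5\delta\Big).$$

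## 5 Discussion on architecture and smoothness

**Width and depth:** The sizes proposed in [1] suffice for the minimax rate. The auxiliary predictors can be smaller. Up to logarithms, an increment represented with width $2^{jd/\alpha}$ needs a predictor of width $(2^j\varepsilon)^{-d/\alpha}$, so the finest details of a value function need the smallest predictors.

**Target networks:** Algorithm 2 keeps a separate frozen target for each region. The target is fixed before the data used to fit it arrive, so no covering of value functions is needed.

**Low smoothness:** The proof in [1, Corollary 1] uses square-integrable occupancy densities. Suppose that initial states are i.i.d. and that, under every Markov policy, each $x_h$ has a density of $L^2$ norm at most $\kappa$. A folklore reduction then gives our exponent in expectation for all $\alpha>d(1/p-1/2)_+$, which contains the range of [1], at the price of a factor $A^{H/2}$.

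Indeed, once the transition noise of an episode is fixed, each deterministic policy selects one of $A^H$ action sequences. The trajectory reveals which policies select the sequence played. Hence Exp4 [22] can be run on the greedy policies of an $L^2$ net of accuracy $\tau$ from (F1). In units of $H$, its regret against them is $O(\sqrt{A^HHT\tau^{-d/\alpha}})$. The best of them loses at most $2H\kappa\tau$ per episode, and one takes $\tau=T^{-\alpha/(2\alpha+d)}$. The same reduction works with sup-norm nets, so the substance of Theorem 1 is to reach this exponent with polynomial dependence on $H$.

## 6 Proof outline

**Regret decomposition:** Let $\Gamma_h^f=f_h-\mathbb T_hV^f_{h+1}$ be the TD error. Fix $f^\circ\in\mathcal F$ with $\|f_h^\circ-Q_h^\star\|_\infty\le\varepsilon$ for all $h$, so that $|\Gamma_h^{f^\circ}|\le2\varepsilon$. Define
$$\mathrm{Opt}=\sum_t\big(V_1^{f^\circ}-\mathbb E_{f\sim\rho_t}V_1^f\big)(s_1^t),\qquad G=\sum_{t,h}\mathbb E_{f\sim\rho_t}\Gamma_h^f(x_h^t)^2.$$
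Lemma 2 reduces the regret to $\mathrm{Opt}+\frac\eta{2\lambda}G$.

**Coverage from entropy:** That reduction uses Lemma 1. The mass of the envelope of $n$ transition laws is at most twice a Rademacher average of $\mathcal G$. Hence one measure of bounded mass covers every transition law up to a remainder of mass $1/(2A)$. The remainders contract even after branching over $A$ actions.

**TD error on dependent data:** The predictor at node $v$ has regret proportional to its final cap (Lemma 4). The halving step pays for all caps together (Lemma 5), at a total price that chaining keeps of order $T\varepsilon^2$ (Lemma 3). Lemma 6 combines these estimates.

## 7 Conclusion

Under Besov closure with $\alpha>d/p$ and finitely many actions, online RL has the same minimax order in $T$ as the corresponding contextual bandit, with polynomial dependence on the horizon. Algorithm 1 enumerates exponentially many networks, and we do not know a polynomial-time algorithm with its guarantee for $p<\infty$. The optimal powers of $H$ and $A$, and the boundary case $\alpha=d/p$, are also left open.

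---

Appendix A proves coverage and the regret decomposition, and Appendix B bounds the TD error. Appendix C deduces Theorems 5, 1 and 4. Appendices D and E prove Theorems 3 and 2. Throughout, $\iota=\log(5/\delta)$.

## A Coverage and regret decomposition

**Lemma 1.** *For each initial state and each $h$, there is a measure $\mu_h$ on $\mathcal X$ with $|\mu_h|\le C$ such that the law of $x_h$ under every policy is at most $\mu_h$.*

*Proof.* Fix $h$, and put $\tau=1/(8A)$ and $L=E\tau^{-\gamma}$. Start with $\mathfrak m_0=0$. As long as some $x$ satisfies $|(\mathbb P_h(\cdot|x)-\mathfrak m_n)_+|>4\tau$, call it $y_{n+1}$ and set $\mathfrak m_{n+1}=\mathfrak m_n\vee\mathbb P_h(\cdot|y_{n+1})$. Then $|\mathfrak m_n|\ge4\tau n$.

Partition $\mathcal S$ into $S_1,\dots,S_n$ according to which of these $n$ laws has the largest density with respect to their sum. Then $|\mathfrak m_n|=\sum_i\mathbb P_h(S_i|y_i)$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $V_\xi=\sum_i\frac{1+\xi_i}2\mathbf 1_{S_i}$.

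The function $\mathbb T_hV_\xi$ belongs to $\mathcal G$ and takes values in $[0,2]$. Approximating it from the net and applying Massart's finite class lemma gives
$$\frac{|\mathfrak m_n|}2=\mathbb E\sum_i\xi_i(\mathbb T_hV_\xi)(y_i)\le n\tau+\mathbb E\max_{g\in\mathcal N(\tau)}\sum_i\xi_i\big([g]_0^2(y_i)-1\big)\le n\tau+\sqrt{2nL}.$$
Substituting $n\le|\mathfrak m_n|/(4\tau)$ yields $|\mathfrak m_n|\le8L/\tau=64AL$. The construction therefore stops at a measure $\mathfrak m^{(h)}$ with
$$|\mathfrak m^{(h)}|\le64AL,\qquad\big|(\mathbb P_h(\cdot|x)-\mathfrak m^{(h)})_+\big|\le\frac1{2A}\quad\text{for all }x.$$

Let $\mu_1'$ be the point mass at the initial state. Recursively, let $\mu_h$ be the product of $\mu_h'$ with counting measure on $\mathcal A$, and put
$$\mu'_{h+1}=\mathfrak m^{(h)}+\int(\mathbb P_h(\cdot|x)-\mathfrak m^{(h)})_+\,\mu_h(dx).$$
The integrand is a measurable kernel because $\mathcal S$ is standard Borel.

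If the law of $s_h$ is at most $\mu_h'$, then the law of $x_h$ is a probability measure below $\mu_h$. Integrating $\mathbb P_h\le\mathfrak m^{(h)}+(\mathbb P_h-\mathfrak m^{(h)})_+$ against it shows that the law of $s_{h+1}$ is at most $\mu'_{h+1}$. Finally, $|\mu'_{h+1}|\le64AL+|\mu_h'|/2$, so $|\mu_h|\le128A^2L=C$. ∎

**Lemma 2.** *With probability at least $1-2e^{-\iota}$,*
$$\mathrm{Regret}(T)\le\varepsilon T+\mathrm{Opt}+\frac\eta{2\lambda}G+144\lambda CH^2T+\frac\iota\lambda+\sqrt{T\iota}.$$

*Proof.* Let $\mathbb E_t$ condition on the previous episodes and $s_1^t$. Telescoping gives $(V_1^f-V_1^{\pi_f})(s_1^t)=\sum_h\mathbb E_{\pi_f}\Gamma_h^f(x_h)$, for trajectories started at $s_1^t$. By Azuma's inequality for the draws $f^t$, with probability at least $1-e^{-\iota}$,
$$\mathrm{Regret}(T)\le\varepsilon T+\mathrm{Opt}+\sum_{t,h}\mathbb E_{f\sim\rho_t}\mathbb E_{\pi_f}\Gamma_h^f(x_h)+\sqrt{T\iota}.\tag3$$

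Fix $t,h$ and take $\mu_h$ from Lemma 1 for $s_1^t$. Let $p_f\le1$ be the $\mu_h$-density of $x_h$ under $\pi_f$. Then $\bar p=\mathbb E_{\rho_t}p_f$ is the conditional density of $x_h^t$. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb E_{\rho_t}\!\int p_f\Gamma_h^f\,d\mu_h\le\Big(\int\frac{\mathbb E_{\rho_t}p_f^2}{\bar p}\,d\mu_h\Big)^{1/2}\Big(\mathbb E_{\rho_t}\!\int\bar p\,(\Gamma_h^f)^2d\mu_h\Big)^{1/2}.$$
The first factor is at most $\sqrt C$.

Let $G_t\in[0,4H]$ be the contribution of episode $t$ to $G$, and let $\bar G=\sum_t\mathbb E_tG_t$. The double sum in (3) is then at most
$$\sqrt{CHT\bar G}\le\frac{\eta\bar G}{4\lambda}+\frac{\lambda CHT}\eta.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-G_t/(4H)}\le e^{-\mathbb E_tG_t/(8H)}$. Markov's inequality for the resulting supermartingale gives $\bar G\le2G+8H\iota$ with probability at least $1-e^{-\iota}$. Substituting $\eta=1/(144H)$ finishes the proof. ∎

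## B Proofs of the bound on the temporal difference error

### B.1 The price of chaining

**Lemma 3.** *For each node $v$, some $g_v\in\mathcal D_j$ satisfies $\|g_v-\mathbb P_hu\|_\infty\le6\varepsilon/\beta_j$. Moreover,*
$$\Lambda:=\log|\mathcal F|+H\sum_{j=1}^Jk_j(n_j+1)\lesssim T\varepsilon^2.$$

*Proof.* We have $\mathbb P_hu/b_j=\mathbb T_h(u_+/b_j)-\mathbb T_h(u_-/b_j)$. This is a difference of two members of $\mathcal G$ and has values in $[-1,1]$. Approximating both from the net gives error at most $2b_j2^j\varepsilon/\beta_j=6\varepsilon/\beta_j$.

Each element of $\mathcal U_j$ is determined by a pair in $\mathcal Q_j\times\mathcal Q_{j-1}$, so $n_j+1\le5E2^{j\gamma}$. Also $\log|\mathcal D_j|\le2E\varepsilon^{-\gamma}2^{-j\gamma}\beta_j^\gamma$. The factors $2^{\pm j\gamma}$ cancel in the product, giving
$$k_j(n_j+1)\le10E2^{j\gamma}+90E^2\varepsilon^{-\gamma}\beta_j^{1+\gamma}4^{-j}.$$
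Sum over $j$ and use $\log|\mathcal F|\le HE\varepsilon^{-\gamma}$. This gives $\Lambda\lesssim HE^2\varepsilon^{-\gamma}\lesssim T\varepsilon^2$. ∎

### B.2 Two deterministic inequalities

Define $\Delta_{t,v}=\big(\hat g_{t,v}(x_h^t)-u(s^t_{h+1})\big)^2-\big(g_v(x_h^t)-u(s^t_{h+1})\big)^2$.

**Lemma 4.** *For every node, $\beta_j\sum_t\rho_t(v)\Delta_{t,v}\le8k_jM_{T,v}$.*

*Proof.* Put $\kappa_t=8b_j^2M_{t,v}$, which is nondecreasing in $t$. Let $L_t$ be $L_v$ after episode $t$, and define
$$\Phi(L,\kappa)=-\kappa\log\Big(|\mathcal D_j|^{-1}\sum_{g\in\mathcal D_j}e^{-L(g)/\kappa}\Big).$$
By the power mean inequality, $\Phi$ is nondecreasing in $\kappa$.

Step 1 ensures $\rho_t(v)/\kappa_t\le1/(8b_j^2)$. Hence $y\mapsto\exp(-\rho_t(v)(y-y_0)^2/\kappa_t)$ is concave on $[-b_j,b_j]$ whenever $|y_0|\le b_j$. Jensen's inequality gives
$$\rho_t(v)\big(\hat g_{t,v}(x_h^t)-u(s^t_{h+1})\big)^2\le\Phi(L_t,\kappa_t)-\Phi(L_{t-1},\kappa_t).$$
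By monotonicity, the right sides sum to at most $\Phi(L_T,\kappa_T)\le L_T(g_v)+\kappa_T\log|\mathcal D_j|$. Subtract $L_T(g_v)$, multiply by $\beta_j$, and use the definition of $k_j$. ∎

**Lemma 5.** $\displaystyle\sum_t\Big(z_t(f^\circ)-\mathbb E_{\rho_t}[z_t+z_t^2]\Big)+\frac12\sum_vk_jM_{T,v}\le\Lambda.$

*Proof.* Consider $\Psi=\log\sum_fw(f)+\frac12\sum_vk_jM_v$. Initially $\Psi\le\log|\mathcal F|+\frac H2\sum_jk_j$.

A halving at $v$ changes the first term by $\log(1-\rho(v)/2)\le-M_v/2$. It raises the second by $\frac12k_j(2^{1/k_j}-1)M_v\le M_v/2$. So Step 1 never increases $\Psi$.

Step 4 adds $\log\mathbb E_{\rho_t}e^{z_t}$. This is at most $\mathbb E_{\rho_t}[z_t+z_t^2]$, because $z_t\le\lambda+\eta H\le1$.

The candidate $f^\circ$ lies in one node for each $(h,j)$, so its weight is halved at most $H\sum_jk_jn_j$ times. At the end, therefore,
$$\log\sum_fw(f)\ge\sum_tz_t(f^\circ)-H\sum_jk_jn_j.$$
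Comparing the upper and lower bounds on the final $\Psi$ proves the claim. ∎

### B.3 Concentration

**Lemma 6.** *With probability at least $1-3e^{-\iota}$,*
$$\lambda\,\mathrm{Opt}+\frac\eta2G\le\Lambda+2\lambda^2T+T\varepsilon^2+10\iota.$$

*Proof.* Evaluate the following errors at $x_h^t$:
$$e^f_{t,h}=\hat p^f_{t,h}-\mathbb P_hV^f_{h+1},\qquad e_{t,v}=\hat g_{t,v}-\mathbb P_hu,\qquad\bar e_{t,v}=g_v-\mathbb P_hu.$$
Put $\Xi=\sum_{t,v}\beta_j\rho_t(v)e_{t,v}^2$. Clipping does not increase the error, so $|e^f_{t,h}|$ is at most the sum of $|e_{t,v}|$ over the $J$ nodes at step $h$ that contain $f$. Using $\sum_j1/\beta_j\le1$, Cauchy–Schwarz and Lemma 3, we get
$$\sum_{t,h}\mathbb E_{\rho_t}(e^f_{t,h})^2\le\Xi,\qquad\sum_{t,v}\beta_j\rho_t(v)\bar e_{t,v}^2\le36HT\varepsilon^2.\tag4$$

Drop indices, and write $\Gamma=\Gamma^f_h(x_h^t)$ and $\xi=V^f_{h+1}(s^t_{h+1})-\mathbb P_hV^f_{h+1}(x_h^t)\in[-1,1]$. Then
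$$\ell=\Gamma^2-e^2-2(\Gamma-e)\xi.$$
The two residuals defining $\ell$ are bounded by $2$ and $1$ and differ by $\Gamma-e$. Thus $|\ell|\le3|\Gamma-e|$, and $z_t^2\le2\lambda^2+36\eta^2H\sum_h(\Gamma^2+e^2)$. It follows that
$$\sum_t\mathbb E_{\rho_t}z_t^2\le2\lambda^2T+\frac\eta4(G+\Xi).\tag5$$

We use the following consequence of Hoeffding's lemma with parameter $1/(2c)$. If martingale differences satisfy $Y_i^2\le cS_i$ with $S_i$ predictable, then with probability at least $1-e^{-\iota}$,
$$\sum_iY_i\le\frac14\sum_iS_i+2c\iota.\tag6$$
We index by $(t,h)$ in time order and condition on everything before $s^t_{h+1}$ is drawn. All the errors above, and $\rho_t$, are then predictable.

First take $Y=2\mathbb E_{\rho_t}(\Gamma-e)\xi$. Here $Y^2\le8\mathbb E_{\rho_t}(\Gamma^2+e^2)$, so (4) and (6) give
$$\sum_{t,h}\mathbb E_{\rho_t}\ell^f_{t,h}\ge\tfrac34G-\tfrac54\Xi-16\iota.\tag7$$
Next take $Y=-2(\Gamma-e)\xi$ for $f=f^\circ$. Since $|\Gamma|\le2\varepsilon$,
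$$\sum_{t,h}\ell^{f^\circ}_{t,h}\le\sum_{t,h}\big(\tfrac54\Gamma^2-\tfrac34e^2\big)+16\iota\le5HT\varepsilon^2+16\iota.\tag8$$

Finally, $\Delta_{t,v}=e_{t,v}^2-\bar e_{t,v}^2-2(e_{t,v}-\bar e_{t,v})\xi_{t,v}$, where $\xi_{t,v}=u(s^t_{h+1})-\mathbb P_hu(x_h^t)$ satisfies $|\xi_{t,v}|\le2b_j$. Take $Y=2\sum_v\beta_j\rho_t(v)(e_{t,v}-\bar e_{t,v})\xi_{t,v}$, summed over nodes at step $h$. Since $\sum_j\beta_jb_j^2\le11$, Cauchy–Schwarz gives $Y^2\le352\sum_v\beta_j\rho_t(v)(e_{t,v}^2+\bar e_{t,v}^2)$. Hence
$$\sum_{t,v}\beta_j\rho_t(v)\Delta_{t,v}\ge\tfrac34\Xi-45HT\varepsilon^2-704\iota.\tag9$$

By Lemma 4 and $16\eta\le\frac12$, the term $\frac12\sum_vk_jM_{T,v}$ is at least $2\eta$ times the left side of (9). Insert this, (5), (7) and (8) into Lemma 5. The coefficient of $\eta\Xi$ is $-\frac54-\frac14+\frac32=0$, and that of $\eta G$ is $\frac12$. We obtain
$$\lambda\,\mathrm{Opt}+\frac\eta2G\le\Lambda+2\lambda^2T+95\eta HT\varepsilon^2+1440\eta\iota,$$
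which implies the claim. ∎

## C Proofs of regret bounds via neural networks

*Proof of Theorem 5.* By Lemmas 2, 3 and 6, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\lesssim\varepsilon T+\frac{T\varepsilon^2+\iota}\lambda+\lambda CH^2T+\sqrt{T\iota}\lesssim H\sqrt C\Big(T\varepsilon+\frac\iota\varepsilon\Big)+\sqrt{T\iota}.$$
Use $\varepsilon\le(HE^2/T)^{1/(2+\gamma)}$ and $1/\varepsilon\le2\sqrt T$. Multiplying by $H$ restores the original units. ∎

*Proof of Theorem 1.* Let $\mathcal G$ be the Besov ball of radius $R$, restricted to $\mathcal X$. By (F1), the ball has a sup-norm $\tau/2$-net, consisting of its own members, of log-cardinality $O(\tau^{-d/\alpha})$. Replace each member by a network within $\tau/2$ of it, using (F2) with $N\asymp\tau^{-d/\alpha}$.

The resulting nets show that $\mathcal G$ has entropy $(O(1),d/\alpha)$, and Theorem 5 gives the bound. The algorithm only uses scales $\tau\ge2\varepsilon/3\gtrsim T^{-\alpha/(2\alpha+d)}$. Hence $N\lesssim T^{d/(2\alpha+d)}$, which gives the stated depth and width. ∎

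*Proof of Theorem 4.* By homogeneity of the ReLU, a function of Barron norm at most $R$ can be written as $2R\,\mathbb E\,b\,\sigma(\tilde w^\top(x,1))$ with $b=\pm1$ and $\|\tilde w\|_1\le1$. Average $m$ independent draws. By symmetrization and contraction, with uniform signs $\xi_i$, the expected uniform error is at most
$$8R\,\mathbb E\Big\|\frac1m\sum_i\xi_i\tilde w_i\Big\|_1\le8R\sqrt{(d+1)/m}.$$
This is at most $\tau/2$ for $m=\lceil256R^2(d+1)/\tau^2\rceil$.

Round each $\tilde w_i$ to an $\ell_1$-net of the unit ball with radius $\tau/(4R)$ and size at most $(1+8R/\tau)^{d+1}$. This adds at most $\tau/2$ to the error. The Barron ball therefore has entropy $(E,2)$ with $E\asymp d^2R^2\log(2ART)$, and Theorem 5 applies. At the scales used, $m\lesssim R^2d/\varepsilon^2\lesssim\sqrt T$. ∎

## D Proof of the regret bound via frozen targets

**Lemma 7.** *Each pair $(h,I)$ has at most $1+2HD\log(1+T)$ blocks. If a block starts at $t_0$, and $\mathcal J^-$ is that block without its last visit, then for every $\theta$,*
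$$\sum_{t\in\mathcal J^-}|\theta^\top\phi_t|\le\frac2H\|\theta\|_{(t_0)}.$$

*Proof.* A visit multiplies $\|\theta\|_{(t)}$ by at most $1+\omega_t$, and $\sum_{\mathcal J^-}\omega_t\le1/H$. The inequality follows from $e^{1/H}-1\le2/H$.

For the count, note that $\|\cdot\|_{(t)}$ is the support function of the symmetric convex body $Z_t=[-1,1]^D+\sum_{t'<t}[-\phi_{t'},\phi_{t'}]$, where the sum is over earlier visits. Hence $\phi_t/\omega_t$ lies on its boundary, and every chord parallel to $\phi_t$ has length at most $2\|\phi_t\|_2/\omega_t$.

Adding $[-\phi_t,\phi_t]$ lengthens each such chord by $2\|\phi_t\|_2$, so it multiplies the volume by at least $1+\omega_t$. All the bodies lie in $[-1-T,1+T]^D$. Therefore $\sum\omega_t\le2\sum\log(1+\omega_t)\le2D\log(1+T)$. Each completed block contributes more than $1/H$ to this sum. ∎

*Proof of Theorem 3.* We may assume $T\ge H$.

**Confidence.** A block's cube and target $W$ are determined before its first transition is drawn. Its noises $\xi_{t'}=W(s^{t'}_{h+1})-\mathbb P_hW(x_h^{t'})$ are thus martingale differences bounded by $1$. The self-normalized inequality [23, Theorem 1] gives, with probability at least $1-\delta/(2HT)$ and at all times in the block,
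$$\Big\|\sum\phi_{t'}\xi_{t'}\Big\|_{\Sigma^{-1}}^2\le D\log(1+T)+2\log(2HT/\delta).$$
Take a union bound over $h$ and the opening episode.

Let $\theta$ satisfy (2) for $\mathbb T_hW$. In $\|\hat\theta-\theta\|_\Sigma$, regularization contributes at most $B\sqrt D$, and the approximation errors contribute at most $\zeta\sqrt N$. Thus $\|\hat\theta-\theta\|_\Sigma\le\beta_0+\zeta\sqrt N$, and on the cube,
$$\mathbb T_hW\le\hat\theta^\top\phi+\mathrm{bon}\le\mathbb T_hW+2\,\mathrm{bon}.\tag{10}$$
By induction on $t$, we have $Q_h^t\ge Q_h^\star$ for all $h$. By construction, $Q_h^t$ is nonincreasing in $t$.

**One cube.** Fix $(h,I)$, with $T_I$ visits, blocks $\mathcal J_1,\dots,\mathcal J_l$ and targets $W_1,\dots,W_l$. Put $W_{l+1}=V^\star_{h+1}$ and $g_i=\mathbb P_h(W_i-V^\star_{h+1})$. Then $1\ge g_1\ge\dots\ge g_{l+1}=0$.

Bound the first visit of each block by $1$, and use (10) at the others. Within a block, the elliptical potential lemma [23, Lemma 11] gives $\sum_t\|\phi_t\|^2_{\Sigma^{-1}}\le2D\log(1+T)$, with $\Sigma$ taken just before each visit. Hence
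$$\sum_{t\in\mathcal J_i}(Q_h^t-Q_h^\star)(x_h^t)\le\sum_{t\in\mathcal J_i}g_i(x_h^t)+\widetilde O\big(\sqrt{|\mathcal J_i|}+\zeta|\mathcal J_i|\big).\tag{11}$$

The function $g_i-g_{i+1}=\mathbb T_hW_i-\mathbb T_hW_{i+1}$ is nonnegative. By (2), it is within $2\zeta$ of some $\theta^\top\phi$ with $\|\theta\|_1\le2B$. Lemma 7 therefore gives
$$\sum_{t\in\mathcal J_i}(g_i-g_{i+1})(x_h^t)\le1+2\zeta|\mathcal J_i|+\frac2H\Big(2B+2\zeta T_I+\sum_{i'<i}\sum_{t\in\mathcal J_{i'}}(g_i-g_{i+1})(x_h^t)\Big).$$
Sum over $i$. The last term telescopes, since $\sum_{i>i'}(g_i-g_{i+1})=g_{i'+1}$. Using $l=\widetilde O(H)$, we get
$$\sum_i\sum_{t\in\mathcal J_i}g_i(x_h^t)\le\Big(1+\frac2H\Big)\sum_i\sum_{t\in\mathcal J_i}g_{i+1}(x_h^t)+\widetilde O(H+\zeta T_I).\tag{12}$$
For $t\in\mathcal J_i$ we have $W_{i+1}\le V^t_{h+1}$, so
$$g_{i+1}(x_h^t)\le\mathbb P_h(V^t_{h+1}-V^\star_{h+1})(x_h^t).\tag{13}$$

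**Recursion.** Define the nonnegative quantities
$$Y_h=\sum_t(V_h^t-V_h^\star)(s_h^t),\qquad \mathrm{Gap}_h=\sum_t\big(V_h^\star(s_h^t)-Q_h^\star(x_h^t)\big).$$
Greedy play gives $Y_h+\mathrm{Gap}_h=\sum_t(Q_h^t-Q_h^\star)(x_h^t)$. Sum (11)–(13) over all cubes. Apply Cauchy–Schwarz over the $\widetilde O(Hn^d)$ blocks, and Azuma's inequality to the right side of (13). With additional failure probability $\delta/4$, for all $h$,
$$Y_h+\mathrm{Gap}_h\le\Big(1+\frac2H\Big)Y_{h+1}+U,\qquad U=\widetilde O\big(Hn^d+\sqrt{Hn^dT}+\zeta T\big).\tag{14}$$
Multiply by $(1+2/H)^{h-1}$ and sum over $h$. Since $Y_{H+1}=0$, this gives $\sum_h\mathrm{Gap}_h\le e^2HU$.

The regret of an episode is the conditional expectation of its sum of gaps. Another application of Azuma's inequality, with failure probability $\delta/4$, gives $\mathrm{Regret}(T)\le e^2HU+\widetilde O(H\sqrt T)$. Our choice of $n$ makes $U=\widetilde O(T(H/T)^{\nu/(2\nu+d)})$. Multiplying by $H$ restores the original units.

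For the running time, each $Q_h^t$ is a minimum of at most $T$ stored functions. A frozen target is specified by its episode index, and each $\omega_t$ is the value of one linear program. ∎

## E Proofs of the lower bounds

*Proof of Theorem 2.* We embed the usual bandit constructions [22, 24], working in the original units. Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and compact support in $(-\frac12,\frac12)^d$. Let $y_i$ be the centers of the $n^d$ grid cubes. For $0<\Delta\le1/4$ and $\xi_i\in\{0,\pm1\}$, put
$$g(x)=\tfrac12+\Delta\sum_i\xi_i\psi(n(x-y_i)).$$
Suppose that $M$ coefficients are nonzero. A $k$-th difference of $g$ with step at most $t$ is $O(\Delta\min\{1,(nt)^k\})$, and it is supported on a set of measure at most $(k+1)Mn^{-d}$. Integrating the modulus of smoothness gives
$$\|g-\tfrac12\|_{\mathcal B^\alpha_{p,q}}\lesssim\Delta n^\alpha(Mn^{-d})^{1/p}.\tag{15}$$

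Fix a smooth $\chi:[0,1]^d\to[0,1]$ that equals $1$ on one open ball and $0$ on another. Add states $s^+$ and $s^-$, whose state-action pairs are placed in the first and second ball respectively. All transitions lead to $s^+$ or $s^-$. At step 1, the reward is zero and $s^+$ has probability $g(x)$. At later steps, both the reward and the probability of $s^+$ equal $\chi(x)$.

Every backup is a combination of $1$, $\chi$ and $g$ with coefficients $O(H)$. Assumption 1 thus holds with a constant $R_0$ whenever the norm in (15) is at most $1$. The regret is $H-1$ times that of a Bernoulli bandit with means $g$. Below, $c>0$ is a sufficiently small constant.

(a) Take $n=\lceil T^{1/(2\alpha+d)}\rceil$, $M=n^d$, $\Delta=cn^{-\alpha}$, and independent uniform signs $\xi_i$. Use initial states $i\in[M]$, presented cyclically. Place $(i,0)$ at $y_i$ and $(i,1)$ where all bumps vanish.

Before any episode, its initial state $i$ has appeared at most $T/M\le n^{2\alpha}$ times. Flipping $\xi_i$ therefore changes the law of the history by Kullback–Leibler divergence at most $16\Delta^2n^{2\alpha}\le1/2$. By Pinsker's inequality, the learner chooses the worse action with probability at least $1/4$. The expected regret is at least $(H-1)T\Delta/4$.

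(b) Use the same construction with $M=T$ and $\Delta=1/4$. Since $\alpha<d/p$, the bound (15) tends to zero as $n\to\infty$, so Assumption 1 holds for large $n$. Each initial state appears once, and the learner errs with probability $1/2$. The expected regret is $(H-1)T/8$.

(c) Take $n=1+\lceil T^{1/(2\nu+d)}\rceil$ and $\Delta=cn^{-\nu}$. Use one initial state and $A=n^d$ actions, placed at the points $y_i$. Let one uniformly chosen $\xi_i$ equal $1$ and the others equal $0$, so that $M=1$.

Compare with the instance $\xi=0$. Each pull of action $i$ contributes divergence at most $4\Delta^2$. By Pinsker's and Jensen's inequalities, the best action is played at most $T/A+T\sqrt{2\Delta^2T/A}\le3T/4$ times on average. The expected regret is at least $(H-1)T\Delta/4$. ∎
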